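# The Price of Pure Selection in Stochastic Games with Interactive Information Acquisition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers stochastic games in which each agent selects a signaling rule from a menu, without randomizing, and then acts on the type it generates. We ask what the ban on randomizing costs. For nonnegative rewards, there is always a stationary profile with optimal actions in which no one-period change of rule and action multiplies an agent's value by more than the *radius* of her menu. For every finite menu, no smaller factor can be guaranteed. With $m$ states and a menu of $k$-type rules containing all deterministic ones, the radius is exactly $\min\{k,\lceil m/k\rceil\}$.

We then consider zero-sum games with nonnegative rewards, action-independent transitions, and an opponent who observes the state. For $2\le k\le m$, the best $k$-type rule secures in the worst case a fraction $1/k+k/m$ of what a secret lottery over such rules secures, up to an additive error below $2/m$. The largest advantage of the lottery in this class is therefore a factor $\sqrt m/2+O(1)$.

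## I. Introduction

Agents in networked systems choose what to learn, and they often learn through a narrow channel. Consider a carrier that subscribes to a traffic information provider (see, e.g., [2]). It may order a report that sorts congestion by region or one that sorts it by road class. A competitor who can predict the order also knows which distinctions the carrier cannot make. The carrier thus has a reason to randomize its question as well as its route.

Zhang and Zhu [1] model such situations as stochastic games with interactive information acquisition (SGIA) and introduce the pipelined perfect Markov Bayesian equilibrium (PPME). In their model, type spaces are fixed and actions are mixed, but the selection of a signaling rule is *pure*. Their Theorem 1 asserts that a PPME exists for some profile of signaling rules. It does not address a given menu.

Purity is a real restriction even when noisy rules are available. An agent who draws her rule by lottery knows the draw when she reads her type. To reproduce this with a single rule, she may need extra types that announce the draw. This leads to our question: *for a given menu and type space, how much does pure selection cost?*

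The closest earlier results concern shared randomness between a sender and a receiver. Cubitt, Leung, Matthews, and Winter [3] show that it can reduce the number of messages needed to simulate a channel exactly. Cuff [4] studies a helper who describes the state to a player in a zero-sum game, and derives achievable payoffs for long block codes. Work on adversarial teams [5]–[7] bounds the gain from correlation by the number of actions or the size of the game tree. Our bounds concern one use of a signaling rule per period and do not depend on the action sets.

In this work, we give two answers, both for nonnegative rewards.

First, we determine how closely equilibrium can be approximated with any finite menu. The best factor against one-period deviations is the menu's radius in a multiplicative version of the Blackwell–Le Cam comparison of experiments [8], [9]. Related multiplicative comparisons are used to measure information leakage [10]. For $k$-type menus containing all deterministic rules, Tverberg's theorem [11] gives the radius exactly.

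Second, we compare pure selection with a secret lottery against an adversary who observes the state. For action-independent transitions, we determine the worst-case fraction retained to within $2/m$, for every discount factor and with all noisy rules allowed. The worst-case game uses a variant of the random-subset channel in [3]. Its analysis borrows from the mean-value analysis of queueing networks [12] and its use in bandwidth sharing [13]. To our knowledge, both answers are new.

Section II sets up the model. Section III characterizes the best approximate equilibria. Section IV treats selection against perfect information. All proofs are in the appendix.

## II. Problem Formulation and Approximate Equilibrium

### A. Base Game and Menus

A base game $\mathtt B$ has finitely many agents, a set $S$ of $m$ states, finite action sets $A_i$, and a discount factor $\delta\in(0,1)$. The public history $h$ is the previous period's state and action profile, and is empty in the first period. The current state is drawn from $T(\cdot|h)$ and revealed at the end of the period. Transitions are *exogenous* if $T$ does not depend on actions.

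The reward $r_i(s,a)$ includes the state-action-based cognition cost of [1]. We assume $r_i\ge0$. This is a normalization for exact equilibria and a substantive assumption for statements about ratios.

A *$k$-type rule* is a stochastic matrix $\tau(\theta|s)$ with $k$ columns, some of which may be zero. It is *deterministic* if its entries are $0$ or $1$. Agent $i$ has a *menu* $\mathcal T_i$, a nonempty compact set of rules with a common finite type space $\Theta_i$. An agent is *uninformed* if his rules do not depend on $s$.

At history $h$, agent $i$ selects $\beta_i(h)\in\mathcal T_i$, privately observes her type, and acts according to $\pi_i^h(a_i|\theta_i)$. Types are independent across agents given the state. Her behavior is summarized by the *kernel* $Y_i^h=\beta_i(h)\pi_i^h$, where
$$(\tau\pi)(a|s)\equiv\sum_\theta\tau(\theta|s)\pi(a|\theta).$$

### B. Value Functions

A *decision problem* is a nonnegative function $u(s,a)$, with the prior absorbed into $u$. Its value under $\tau$ is
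$$\mathrm{val}(\tau,u)\equiv\max_\pi\sum_{s,a}(\tau\pi)(a|s)u(s,a)=\sum_\theta\max_a\sum_s\tau(\theta|s)u(s,a).$$

Given a stationary profile $\langle\beta,\pi\rangle$, let $J_i(h)$ be agent $i$'s expected discounted reward from $h$. At $h$ she faces the decision problem
$$u_i^h(s,a_i)\equiv T(s|h)\sum_{a_{-i}}\Big(\prod_{j\ne i}Y_j^h(a_j|s)\Big)\big(r_i(s,a)+\delta J_i(s,a)\big).$$

### C. Approximate PPME

**Definition 1 ($\rho$-PPME).** Let $\rho=(\rho_i)$ with $\rho_i\ge1$. A stationary profile is a *$\rho$-PPME* if, for all $i$, $h$, and $\sigma\in\mathcal T_i$,
$$J_i(h)=\mathrm{val}(\beta_i(h),u_i^h),\tag{ACT}$$
$$\rho_iJ_i(h)\ge\mathrm{val}(\sigma,u_i^h).\tag{SEL}$$
It is *strong* if, in addition, no unilateral deviation of any duration earns agent $i$ more than $\rho_iJ_i(h)$ from any $h$. A *PPME* is a $\rho$-PPME with every $\rho_i=1$.

Condition (ACT) requires exactly optimal actions. Condition (SEL) bounds the gain from changing the rule for one period and adapting the action to it.

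We allow every such joint deviation, holding the other agents' strategies fixed. Definition 1 of [1] also requires the others' policies to remain optimal after the deviation, and Lemma 1 there tests changes of the rule alone. Our nonexistence results refer to the definition above. Theorem 3 and Proposition 1 do not depend on an equilibrium concept.

## III. Characterization of the Equilibrium Price

In this section, we reduce the approximation of PPME to a property of the menus and then evaluate that property.

### A. The Radius of a Menu

For two rules, define
$$d(\tau,\sigma)\equiv\min\{c\ge0\mid c\,\tau\kappa\ge\sigma\text{ entrywise for some stochastic matrix }\kappa\}.$$
This is a linear program in $c$ and $c\kappa$. We have $d\ge1$, with equality exactly when $\sigma=\tau\kappa$ for some $\kappa$, that is, when $\tau$ Blackwell-dominates $\sigma$. The usual minimax argument gives the following interpretation.

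**Lemma 1.** *Every decision problem satisfies $\mathrm{val}(\sigma,u)\le d(\tau,\sigma)\,\mathrm{val}(\tau,u)$. Some decision problem, whose actions are the types of $\sigma$, has $\mathrm{val}(\tau,u)=1$ and $\mathrm{val}(\sigma,u)=d(\tau,\sigma)$.*

**Definition 2 (Radius).** The *radius* of a menu $\mathcal T$ is
$$\mathrm{rad}(\mathcal T)\equiv\min_{\tau\in\mathcal T}\max_{\sigma\in\mathcal T}d(\tau,\sigma).\tag{RAD}$$
A minimizing $\tau$ is a *center*.

**Theorem 1.**

*(i) Every SGIA has a $\rho$-PPME with $\rho_i=\mathrm{rad}(\mathcal T_i)$ for all $i$. If transitions are exogenous, it has a strong one.*

*(ii) Let $\mathcal T$ be a finite menu and $1\le\rho_1<\mathrm{rad}(\mathcal T)$. There is a two-agent game with i.i.d. uniform states, menu $\mathcal T_1=\mathcal T$, and an uninformed second agent that, for all sufficiently small $\delta$, has no $(\rho_1,\rho_2)$-PPME for any $\rho_2$.*

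Appendix B contains the proof. In part (i), each agent always selects a center, which she can compute without knowing the game. Part (ii) shows that adapting the selection to the game cannot improve this guarantee. Its construction also works for any prescribed $\delta$ if one adds an absorbing zero-reward state that is entered after the first period.

The same construction settles exact existence, including for the cognition-based costs of [1]. Suppose that each rule carries a fee, possibly zero, which is subtracted in $J_i$ and in $\mathrm{val}$.

**Corollary 1.** *If every menu has a cheapest rule that Blackwell-dominates all its other rules, then every base game has a PPME. If a finite menu has no such rule, then some two-agent game with that menu for agent 1 and an uninformed agent 2 has no PPME.*

### B. Menus with $k$ Types

Call a menu of $k$-type rules *complete* if it contains every deterministic $k$-type rule. Such a menu lets the agent ask any question about the state that has at most $k$ answers. It may also contain noisy rules.

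**Theorem 2.** *Every complete menu of $k$-type rules has radius*
$$\min\{k,\lceil m/k\rceil\}.$$
*The maximum of this quantity over $k$ is the integer nearest to $\sqrt m$.*

The proof is given in Appendix D. A balanced partition of the states is a center. Conversely, for any rule, Tverberg's theorem supplies a question and a weighting of the states under which the rule says nothing about the answer.

### C. Discussion

Theorems 1 and 2 give the exact price of every finite complete menu. In particular, adding finitely many noisy $k$-type rules never improves the guarantee. A PPME is guaranteed only when $k=1$ or $k\ge m$. With three states and yes/no questions, the price is already two.

The price is not monotone in the amount of information available. It rises with $k$ until $k$ is about $\sqrt m$, and then falls back to one.

## IV. Selection against Perfect Information

In this section, we show that a loss of the same order occurs in zero-sum games, at every discount factor and with all $k$-type rules available. Agent 2 observes the state, as in the perfect-information setting of [1, Section IV], and minimizes agent 1's reward.

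### A. Security Values

Let $\mathcal Y_k$ be the set of kernels $\tau\pi$, where $\tau$ ranges over all $k$-type rules. If agent 1 draws her rule and policy by a secret lottery, her set of kernels is $\mathrm{conv}\,\mathcal Y_k$. For a compact set $\mathcal Y$ of kernels, define
$$(\Psi_\delta^{\mathcal Y}J)(h)\equiv\max_{Y\in\mathcal Y}\sum_sT(s|h)\min_{b\in A_2}\sum_{a\in A_1}Y(a|s)\big(r_1(s,a,b)+\delta J(s,a,b)\big).\tag{SEC}$$
As in [14], this operator is a monotone $\delta$-contraction. Its fixed point is the most agent 1 can guarantee by choosing kernels from $\mathcal Y$ as a function of the public history.

Let $J^{\mathtt P}_{K,\delta}$ be the fixed point for $\mathcal Y_K$ (pure selection), and $J^{\mathtt L}_{k,\delta}$ the fixed point for $\mathrm{conv}\,\mathcal Y_k$ (secret lottery). Allowing $K\ne k$ lets us ask whether extra types can replace the lottery. A lottery whose outcome is disclosed to agent 2 only averages the payoffs of pure selections, so the comparison also measures the value of secrecy.

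### B. From Secret Lotteries to Pure Selection

**Theorem 3.** *Let $k\ge2$ and $1\le K\le m$, and set*
$$\underline\alpha=\frac1k+\Big(1-\frac1k\Big)\frac{K-1}{m},\qquad\overline\alpha=\frac1k+\frac Km .$$

*(i) If transitions are exogenous, then $J^{\mathtt P}_{K,\delta}\ge\underline\alpha\,J^{\mathtt L}_{k,\delta}$. For arbitrary transitions, $J^{\mathtt P}_{K,\delta}\ge\underline\alpha\,J^{\mathtt L}_{k,\underline\alpha\delta}$.*

*(ii) There is a game with i.i.d. uniform states, depending only on $m$ and $k$, in which for all $K$ and $\delta$,*
$$J^{\mathtt L}_{k,\delta}=\frac1{1-\delta},\qquad J^{\mathtt P}_{K,\delta}\le\frac{\overline\alpha}{1-\delta}.$$

See Appendix F for the proof. When $K=k$, we have $\overline\alpha-\underline\alpha<2/m$. The minimum of $1/k+k/m$ over integers $k$ is $2/\sqrt m+O(m^{-3/2})$. Hence, over all $k$ and all games with exogenous transitions, the supremum of $J^{\mathtt L}_{k,\delta}/J^{\mathtt P}_{k,\delta}$ is
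$$\tfrac12\sqrt m+O(1).$$

The rule behind part (i) reveals $K-1$ states and pools the rest. By part (ii), no use of noise does appreciably better in the worst case.

The case $k=2$ shows how poorly extra types replace secrecy. Matching a secret yes/no question can require a pure rule with at least $m/2$ types. With $o(m)$ types, the agent may retain only a fraction $1/2+o(1)$, although she can retain one half with no information at all.

Part (ii) rests on the following inequality. For $0<q<1$, let $P$ be the law of a random set $B\subseteq S$ that contains each state independently with probability $q$. Define
$$X(B|s)\equiv q^{-1}P(B)\mathbf 1\{s\in B\}.\tag{SUB}$$

**Lemma 2.** *Let $Y\in\mathcal Y_K$ have action set $2^S$. If numbers $\alpha_s\ge0$ satisfy $Y(B|s)\ge\alpha_sX(B|s)$ for all $s$ and $B$, then*
$$\sum_s\alpha_s\le qm+K.$$

The game in Theorem 3(ii) has very large rewards. A polynomial gap remains when rewards are bounded.

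**Proposition 1.** *For all $m$ and $k\ge2$, there is a game with i.i.d. uniform states and $0\le r_1\le2$ in which, for all $K$ and $\delta$,*
$$(1-\delta)J^{\mathtt L}_{k,\delta}=1,\qquad(1-\delta)J^{\mathtt P}_{K,\delta}\le\frac1k+\sqrt{\frac Km}.$$

### C. Discussion

Theorem 3 also limits approximate equilibria for infinite menus and patient agents.

**Corollary 2.** *In the game of Theorem 3(ii), let $2\le k\le m$ and $r_2=\max r_1-r_1$. Give agent 1 any complete menu of $k$-type rules and agent 2 any menu. For every $\delta$, each strong $\rho$-PPME has $\rho_1\ge km/(m+k^2)$.*

For the menu of all $k$-type rules and exogenous transitions, the best factor for strong PPME therefore lies between $km/(m+k^2)$ and $\min\{k,\lceil m/k\rceil\}$. These bounds differ by a factor of at most three when $k\le m$. We have not determined the exact factor for this infinite menu. Our worst-case games also have large action sets, and smaller losses may hold when actions are few.

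## References

[1] T. Zhang and Q. Zhu, "Stochastic game with interactive information acquisition: Pipelined perfect Markov Bayesian equilibrium," arXiv:2203.09725.

[2] M. Wu, S. Amin, and A. Ozdaglar, "Value of information in Bayesian routing games," *Oper. Res.*, vol. 69, 2021.

[3] T. S. Cubitt, D. Leung, W. Matthews, and A. Winter, "Zero-error channel capacity and simulation assisted by non-local correlations," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[4] P. Cuff, "State information in Bayesian games," arXiv:0911.0874, 2009.

[5] B. von Stengel and D. Koller, "Team-maxmin equilibria," *Games Econ. Behav.*, vol. 21, 1997.

[6] N. Basilico, A. Celli, G. De Nittis, and N. Gatti, "Team-maxmin equilibrium: Efficiency bounds and algorithms," in *Proc. AAAI*, 2017.

[7] A. Celli and N. Gatti, "Computational results for extensive-form adversarial team games," in *Proc. AAAI*, 2018.

[8] D. Blackwell, "Equivalent comparisons of experiments," *Ann. Math. Statist.*, vol. 24, 1953.

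[9] L. Le Cam, "Sufficiency and approximate sufficiency," *Ann. Math. Statist.*, vol. 35, 1964.

[10] M. S. Alvim, K. Chatzikokolakis, C. Palamidessi, and G. Smith, "Measuring information leakage using generalized gain functions," in *Proc. IEEE CSF*, 2012.

[11] H. Tverberg, "A generalization of Radon's theorem," *J. London Math. Soc.*, vol. 41, 1966.

[12] M. Reiser and S. S. Lavenberg, "Mean-value analysis of closed multichain queuing networks," *J. ACM*, vol. 27, 1980.

[13] T. Bonald and A. Proutière, "On performance bounds for balanced fairness," *Perform. Eval.*, vol. 55, 2004.

[14] L. S. Shapley, "Stochastic games," *Proc. Natl. Acad. Sci. USA*, vol. 39, 1953.

[15] A. M. Fink, "Equilibrium in a stochastic $n$-person game," *J. Sci. Hiroshima Univ. Ser. A-I*, vol. 28, 1964.

[16] G. W. Brier, "Verification of forecasts expressed in terms of probability," *Mon. Weather Rev.*, vol. 78, 1950.

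## Appendix

### A. Proof of Lemma 1

Write $d=d(\tau,\sigma)$, which is finite because $\kappa$ may be taken uniform. If $d\,\tau\kappa\ge\sigma$, then $d\,\tau(\kappa\pi)\ge\sigma\pi$ for every $\pi$. Since $u\ge0$, the first claim follows.

Let $\omega$ range over probability distributions on $\{(s,a)\mid\sigma(a|s)>0\}$. By the definition of $d$,
$$\frac1d=\max_\kappa\min_\omega\sum_{s,a}\omega(s,a)\frac{(\tau\kappa)(a|s)}{\sigma(a|s)}.$$
The sum is bilinear, so the minimax theorem gives an $\omega$ for which the maximum over $\kappa$ is $1/d$. Set $u(s,a)=d\,\omega(s,a)/\sigma(a|s)$ where $\sigma(a|s)>0$, and $u=0$ elsewhere. Then $\mathrm{val}(\tau,u)=1$. Under $\sigma$, playing the observed type earns $d$, which is optimal by the first claim. $\square$

It follows that $d$ is the maximum of $\mathrm{val}(\sigma,u)/\mathrm{val}(\tau,u)$ over a compact simplex of decision problems, on which the denominator is positive. Thus $d$ is continuous, and the extrema in (RAD) are attained.

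### B. Proof of Theorem 1

*Part (i).* Let each agent select a center $\tau_i^*$ at every history. What remains is a finite discounted stochastic game whose states are the histories and whose actions are the maps $\Theta_i\to A_i$. Every finite discounted stochastic game has a stationary mixed profile that is an equilibrium from each initial state [15].

Replace each mixed map by its marginals $\pi_i^h(\cdot|\theta_i)$. This preserves the law of $(s,a)$, and the Bellman optimality equations become (ACT). Lemma 1 then gives
$$\mathrm{val}(\sigma,u_i^h)\le\mathrm{rad}(\mathcal T_i)\,\mathrm{val}(\tau_i^*,u_i^h)=\mathrm{rad}(\mathcal T_i)J_i(h).$$

If transitions are exogenous, choose at each $h$ a Nash equilibrium of the one-period game with rules $\tau_i^*$, depending only on $T(\cdot|h)$. Then $J_i(s,a)$ does not depend on $a$, so (ACT) holds. No deviation changes the law of the states or the other agents' kernels. By Lemma 1, the deviator's expected reward in each period, conditional on the entire past, is at most $\mathrm{rad}(\mathcal T_i)$ times her equilibrium expected reward in that period. Summing over periods shows that the profile is strong.

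*Part (ii).* Let $Z$ be the finite set of posteriors induced by rules in $\mathcal T$ under the uniform prior. Let $Q^\tau(z|s)$ be the probability that $\tau$ induces posterior $z$ in state $s$. Types with the same posterior have proportional columns, so
$$\mathrm{val}(\tau,u)=\mathrm{val}(Q^\tau,u)\quad\text{for all }u.$$
Put $\mathcal Q=\{Q^\tau\mid\tau\in\mathcal T\}$. By Lemma 1 and (RAD), each $Q\in\mathcal Q$ has a rule $\sigma_Q\in\mathcal T$ and a decision problem $u_Q$ with
$$\mathrm{val}(Q,u_Q)=1,\qquad\mathrm{val}(\sigma_Q,u_Q)\ge\mathrm{rad}(\mathcal T).\tag{1}$$

We use the quadratic score [16], $\phi(x,e)=1+2x(e)-\|x\|^2\in[0,2]$, for a forecast $x$ and an outcome $e$. If $e$ has law $y$, its expectation is $1+\|y\|^2-\|x-y\|^2$.

Choose $\varepsilon>0$ with $\rho_1(1+3\varepsilon)<\mathrm{rad}(\mathcal T)$. Agent 1's action consists of a report $z\in Z$ and an action $a_Q$ in each problem $u_Q$. Agent 2's action is some $Q\in\mathcal Q$. The rewards are
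$$r_1=m\,u_Q(s,a_Q)+\varepsilon\phi(z,s),\qquad r_2=\phi(Q(\cdot|s),z).$$

Let $\bar r$ be the largest reward and $\eta=\delta\bar r/(1-\delta)$, so that $0\le\delta J_i\le\eta$. Take $\delta$ small enough that $\eta$ is less than $\varepsilon$ and less than each of the finitely many positive numbers
$$\varepsilon\|z-z'\|^2\quad(z\ne z'),\qquad\frac1m\sum_s\|Q(\cdot|s)-Q'(\cdot|s)\|^2\quad(Q\ne Q').$$

Consider a profile satisfying (ACT). Fix $h$ and let $\tau=\beta_1(h)$.

If agent 1 has posterior $z$ and reports $z'\ne z$, correcting the report raises her current expected reward by $\varepsilon\|z-z'\|^2>\eta$. She therefore reports truthfully, and her report has law $Q^\tau(\cdot|s)$ in state $s$.

If agent 2 plays $Q\ne Q^\tau$, switching to $Q^\tau$ raises his current expected reward by $\frac1m\sum_s\|Q(\cdot|s)-Q^\tau(\cdot|s)\|^2>\eta$. He therefore plays $Q=Q^\tau$ with probability one.

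By (1), $J_1(h)\le1+2\varepsilon+\eta<1+3\varepsilon$, whereas $\mathrm{val}(\sigma_Q,u_1^h)\ge\mathrm{rad}(\mathcal T)$. Thus (SEL) fails. $\square$

### C. Proof of Corollary 1

For the first claim, use the stated rules as centers in Appendix B. Their fees are constants, and no other rule is cheaper or has a higher value in any decision problem.

For the second, let $c$ denote the fee. For each $Q\in\mathcal Q$, take a cheapest rule $\tau$ among those with $Q^\tau=Q$. If the menu has a strictly cheaper rule, call it $\sigma_Q$ and put $u_Q=0$. Otherwise $d(\tau,\sigma_Q)>1$ for some $\sigma_Q$, and we take $u_Q$ to be a large multiple of the problem in Lemma 1. Since the menu is finite, there is $\gamma>0$ such that
$$\mathrm{val}(\sigma_Q,u_Q)-c(\sigma_Q)\ge\mathrm{val}(\tau',u_Q)-c(\tau')+\gamma\quad\text{whenever }Q^{\tau'}=Q.$$

Use these problems in the game of Appendix B, with $3\varepsilon<\gamma$ and with $\bar r$ enlarged by the range of the fees. Condition (ACT) again forces agent 2 to name the $Q$ associated with agent 1's rule. Switching to $\sigma_Q$ gains her at least $\gamma-3\varepsilon>0$. $\square$

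### D. Proof of Theorem 2

Let $j=\min\{k,\lceil m/k\rceil\}$.

*Upper bound.* Let $\tau$ reveal the block of a partition of $S$ into at most $k$ blocks, each of size at most $\lceil m/k\rceil$. Fix a $k$-type rule $\sigma$. The uniform $\kappa$ gives $d(\tau,\sigma)\le k$. Taking $\kappa(\cdot|D)=|D|^{-1}\sum_{s\in D}\sigma(\cdot|s)$ for each block $D$ gives $d(\tau,\sigma)\le\lceil m/k\rceil$.

*Lower bound.* The case $j=1$ is immediate. Tverberg's theorem [11] states that any family of at least $(j-1)(p+1)+1$ points in $\mathbb R^p$, not necessarily distinct, can be partitioned into $j$ parts whose convex hulls have a common point.

Let $\tau$ be any $k$-type rule. Its $m$ rows lie in an affine space of dimension $k-1$, and $m\ge(j-1)k+1$. Hence there are a partition $S_1,\dots,S_j$ of $S$, weights $w_s\ge0$, and a probability vector $\lambda$ with
$$\sum_{s\in S_l}w_s=1,\qquad\sum_{s\in S_l}w_s\tau(\theta|s)=\lambda_\theta\quad\text{for all }l,\theta.$$
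Set $u(s,l)=w_s\mathbf 1\{s\in S_l\}$. Then $\mathrm{val}(\tau,u)=\sum_\theta\lambda_\theta=1$. Because $j\le k$, the menu contains a rule $\sigma$ that reveals $l$, and $\mathrm{val}(\sigma,u)=j$. Lemma 1 gives $d(\tau,\sigma)\ge j$.

*Maximum over $k$.* Some $k$ gives radius at least a positive integer $l$ exactly when $m\ge l(l-1)+1$. This is equivalent to $l-\tfrac12<\sqrt m$. $\square$

### E. Proof of Lemma 2

Write $Y=\tau\pi$. We may assume that some $\alpha_s$ is positive. Delete the states with $\alpha_s=0$ and replace the action $B$ by its intersection with the remaining states. Summing the hypothesis over sets with the same intersection shows that it is preserved. Also delete the types that no remaining state uses. These steps can only decrease $qm+K$, so we may assume
$$\lambda_\theta\equiv\sum_s\alpha_s\tau(\theta|s)>0\quad\text{for all }\theta.$$

Let the variables $x_\theta$ be independent and exponential with rates $\lambda_\theta$. Define
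$$t_s=\sum_\theta\tau(\theta|s)x_\theta,\qquad f_B=\prod_{s\in B}t_s,\qquad F(B)=\mathbb E_x[f_B]>0,$$
and
$$L_s(B)=\frac{F(B\cup\{s\})}{F(B\setminus\{s\})}.$$
Note that $L_s(B)$ does not depend on whether $s\in B$. In queueing terms, $1/L_s(B)$ is the throughput of customer $s\in B$ in a closed network with one station per type [12]. We derive directly the two facts we need.

For every polynomial $f$, integration by parts gives
$$\mathbb E_x[\partial_\theta f]=\lambda_\theta\big(\mathbb E_x[f]-\mathbb E_x[f|_{x_\theta=0}]\big).\tag{2}$$

*First bound.* We have $\partial_\theta f_B=\sum_{s\in B}\tau(\theta|s)f_{B\setminus\{s\}}$ and $f_B\ge0$. Dividing (2) by $F(B)$ gives
$$\sum_{s\in B}\frac{\tau(\theta|s)}{L_s(B)}\le\lambda_\theta.$$
Multiply by $\pi(B|\theta)$ and sum over $B$ and $\theta$ to obtain
$$\sum_s\sum_{B\ni s}\frac{Y(B|s)}{L_s(B)}\le\sum_\theta\lambda_\theta=\sum_s\alpha_s.$$
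Now $Y(\cdot|s)\ge\alpha_sX(\cdot|s)$, and $X(\cdot|s)$ is $P$ conditioned on $s\in B$. This conditioning does not change the law of $L_s$. Therefore
$$\sum_s\alpha_s\,\mathbb E_P[1/L_s]\le\sum_s\alpha_s.\tag{3}$$

*Second bound.* Apply (2) to $x_\theta f_B$, which vanishes at $x_\theta=0$, and sum over $\theta$. We have $\sum_\theta\lambda_\theta x_\theta=\sum_s\alpha_st_s$, and $f_B$ is homogeneous of degree $|B|$. Euler's identity therefore gives
$$\sum_s\alpha_s\,\mathbb E_x[t_sf_B]=(K+|B|)F(B).$$
For $s\notin B$, we have $\mathbb E_x[t_sf_B]=L_s(B)F(B)$. For $s\in B$, the Cauchy–Schwarz inequality gives
$$\mathbb E_x[t_s^2f_{B\setminus\{s\}}]\,F(B\setminus\{s\})\ge F(B)^2,$$
that is, $\mathbb E_x[t_sf_B]\ge L_s(B)F(B)$. Hence $\sum_s\alpha_sL_s(B)\le K+|B|$, and
$$\sum_s\alpha_s\,\mathbb E_P[L_s]\le K+qm.\tag{4}$$

Add (3) and (4), and use $L_s+1/L_s\ge2$. The result is $2\sum_s\alpha_s\le\sum_s\alpha_s+K+qm$. $\square$

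### F. Proof of Theorem 3

Write $\Psi^{\mathtt P}_\delta$ and $\Psi^{\mathtt L}_\delta$ for (SEC) with $\mathcal Y_K$ and $\mathrm{conv}\,\mathcal Y_k$, respectively.

*Part (i).* Fix $J\ge0$ and $h$, and let $Y^*$ attain $(\Psi^{\mathtt L}_\delta J)(h)$. Let $v_s\ge0$ be the summand of state $s$ in (SEC) under $Y^*$.

Every $Y=\tau\pi\in\mathcal Y_k$ satisfies
$$\sum_a\max_sY(a|s)\le\sum_{a,\theta}\pi(a|\theta)=k.$$
The left side is convex in $Y$, so the bound also holds for $Y^*$. Thus the probability vector $y$ proportional to $(\max_sY^*(a|s))_a$ satisfies $y\ge Y^*(\cdot|s)/k$ for every $s$. This step is the leakage bound of [10].

Give each of the $K-1$ states with the largest $v_s$ its own type, and play $Y^*(\cdot|s)$ there. Pool the other states into one type and play $y$. All payoffs are nonnegative, so a revealed state contributes $v_s$ and a pooled state contributes at least $v_s/k$. The revealed states carry at least a fraction $(K-1)/m$ of $\sum_sv_s$. Hence
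$$\Psi^{\mathtt P}_\delta J\ge\underline\alpha\,\Psi^{\mathtt L}_\delta J.\tag{5}$$

For $J=J^{\mathtt P}_{K,\delta}$, inequality (5) reads $J/\underline\alpha\ge\Psi^{\mathtt L}_{\underline\alpha\delta}(J/\underline\alpha)$. Iterating this monotone contraction gives $J/\underline\alpha\ge J^{\mathtt L}_{k,\underline\alpha\delta}$.

If transitions are exogenous, both fixed points depend on the history only through its state. For either operator, the fixed point then satisfies
$$J(h)=(\Psi_\delta0)(h)+\delta\sum_sT(s|h)J(s).$$
The two values are therefore discounted sums along the same Markov chain. Inequality (5) at $J=0$ compares them term by term.

*Part (ii).* Take $q=1/k$ in (SUB). Agent 1 names a set $B\subseteq S$. Agent 2 names a map $b:S\to2^S$ with $s\in b(s)$ for all $s$. Let
$$r_1(s,B,b)=\frac{\mathbf 1\{B=b(s)\}}{X(b(s)|s)}.$$

Consider the following lottery. Agent 1 assigns the states independent uniform labels from $\{1,\dots,k\}$, selects the rule that reveals the true state's label, and names the set of states with that label. Its kernel is $X$. It earns expected reward one for every $s$ and $b$.

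Against an arbitrary kernel $Y$, agent 2's best reply holds the expected reward to
$$\frac1m\sum_s\alpha_s,\qquad\alpha_s\equiv\min_{B\ni s}\frac{Y(B|s)}{X(B|s)}\le1.$$
So the one-period lottery value is one. For $Y\in\mathcal Y_K$, Lemma 2 bounds the expected reward by $1/k+K/m$. Since states are i.i.d., the discounted values are the one-period values divided by $1-\delta$. $\square$

### G. Proof of Proposition 1

Keep $q=1/k$, the kernel $X$, and agent 1's actions from Appendix F. Agent 2 now names a family $b(s)\subseteq2^S$ for each state. Let
$$r_1(s,B,b)=\mathbf 1\{B\in b(s)\}+1-\sum_{B'\in b(s)}X(B'|s)\in[0,2].$$
Minimizing over $b$ shows that a kernel $Y$ guarantees
$$v(Y)=\frac1m\sum_{s,B}\min\{X(B|s),Y(B|s)\}.$$
This is at most one, with equality at $Y=X$.

Let $Y=\tau\pi\in\mathcal Y_K$. Put $\xi_s=\mathbf 1\{s\in B\}$, $w_\theta=q\,\pi(B|\theta)/P(B)$, and $g_\theta=\sum_s\tau(\theta|s)$. Then $\mathbb E_P[w_\theta]=q$ and $\sum_\theta g_\theta=m$. Subadditivity of $\min\{1,\cdot\}$ gives
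$$v(Y)\le\frac1{qm}\sum_\theta\mathbb E_P\sum_s\xi_s\min\{1,\tau(\theta|s)w_\theta\}.\tag{6}$$

Fix $\theta$ and split $\xi_s=q+(\xi_s-q)$. The first part contributes at most $q^2g_\theta$ to the expectation in (6). The second contributes
$$\mathbb E_P\int_0^\infty\mathbf 1\{t<w_\theta\}D_t\,dt,\qquad D_t\equiv\sum_s(\xi_s-q)\,\tau(\theta|s)\,\mathbf 1\{t\,\tau(\theta|s)<1\}.$$
The $\xi_s$ are independent, so $\int_0^\infty\mathbb E_P[D_t^2]\,dt=q(1-q)g_\theta$. By the Cauchy–Schwarz inequality, the second contribution is at most $\sqrt q\sqrt{q(1-q)g_\theta}\le q\sqrt{g_\theta}$. Substituting in (6),
$$v(Y)\le q+\frac1m\sum_\theta\sqrt{g_\theta}\le\frac1k+\sqrt{\frac Km}.\qquad\square$$

### H. Proof of Corollary 2

Fix a strong $\rho$-PPME. Given agent 1's strategy and agent 2's selection, (ACT) is the Bellman optimality equation for agent 2's action policy. He therefore does at least as well as by ignoring his type and naming, at each $h$, the best reply to $Y_1^h$ from Appendix F. The game is constant-sum, so
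$$J_1(h)\le\frac{1/k+k/m}{1-\delta}.$$

The lottery in Appendix F uses only deterministic rules and earns $1/(1-\delta)$ against any strategy. With these rules, agent 1 faces a finite discounted Markov decision problem, so a stationary deviation with pure selection earns at least as much. Hence $\rho_1(1/k+k/m)\ge1$. $\square$
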